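# More Observations and Simpler Formulae Can Increase the Probability of Ambiguous Generalization

Claude

*Autonomous unpublished manuscript*

Suppose that $n$ observations can be explained by a model of complexity at most $c$. Following Cover, Pearl studied the probability that two such explanations disagree on the next observation. This paper asks whether that probability must fall as $n$ grows and as $c$ shrinks. For Boolean formulae and networks over AND, OR and free negation, with uniformly distributed observations of $N$ variables, both expectations fail for every fixed $c\ge2$ and all large $N$. The ambiguity nearly vanishes and then returns, to a height of order at least $1/\sqrt{\log N}$, a number of times exponential in $c$. Some reversals persist as $N\to\infty$. With six connectives the mean ambiguity climbs from below 0.1 to above 0.35 as data accumulate. On another range of sample sizes it exceeds 0.04 with two connectives and tends to zero with three.

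INDEX TERMS: Inductive inference, ambiguous generalization, monotonicity, simplicity, Boolean formulae, annealed entropy.

## 1 INTRODUCTION

A common conviction about inductive evidence was expressed by Keynes [1]:

> "New evidence will sometimes decrease the probability of an argument, but it will always increase its 'weight.'"

Pearl [2] began from a related conviction: the more data a theory explains, and the simpler it is, the less room there should be for an equally simple rival that predicts differently. He measured this room by Cover's probability of ambiguous generalization, $P_a(n,c)$, and used it to give qualified support to the preference for simple theories.

For perceptrons the conviction is borne out. Cover's limiting formula [3] equals 1 up to $n=2c$ and $c/(n-c)$ afterwards. Häberle and Bölcskei [4] have recently extended his analysis to data with low-dimensional structure. For formulae and networks, Pearl bounded a sum of $P_a(n,c)$ over $n$, which shows that the ambiguity is eventually small on average. Whether it actually moves in the expected direction does not seem to have been asked. Non-monotone behavior is known for the error of learning algorithms [5] and for expected posterior probabilities [6]. But $P_a$ involves no algorithm and no prior over models, and is determined by the language alone.

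We show that $P_a$ is monotone in neither argument, in both of Pearl's Boolean languages. Our setting is that of a short theory drawn from a large vocabulary: $c$ is fixed, the number $N$ of variables grows, and $n$ is of order $\log N$.

Section 2 fixes the notation. Section 3 shows that, for every $c\ge2$, the ambiguity falls below a negative power of $N$ and later returns to order at least $1/\sqrt{\log N}$. It also finds sample sizes at which complexity $c$ is far more ambiguous than complexity $c+1$. Section 4 determines the limiting mean ambiguity on every interval of values of $n/\log N$, and derives two reversals of constant size.

## 2 FORMAL NOTATION FOR MODELS, FORMS AND AMBIGUITY

Let $I_c$ be the set of functions on $\{0,1\}^N$ computable with at most $c$ binary AND and OR connectives, negations being free. These functions are the *models*. Every result below holds whether or not intermediate results may be reused, and so covers both formulae and networks.

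Logarithms have base 2. We write $H$ for entropy, and $H(p)$ for the entropy of a coin of bias $p$. Constants may depend on $c$, and $N$ is assumed sufficiently large.

An *evidence* consists of $n$ distinct points with binary labels. It is *$c$-simple* if some model in $I_c$ agrees with it. A further point is *ambiguous* if the evidence remains $c$-simple under either label for that point.

DEFINITION 1 (Pearl [2]). $P_a(n,c)$ is the fraction of ambiguous pairs among all pairs consisting of a $c$-simple evidence of size $n$ and a further point.

Let $A(n,c)$ be the expected number of labelings that $I_c$ induces on $n$ distinct uniformly random points. A labeling has two extensions to an ambiguous point and one to any other. This gives Pearl's identity

$$1+P_a(n,c)=\frac{A(n+1,c)}{A(n,c)}.\tag{1}$$

Drawing the points independently changes $A$ by at most $|I_c|n^22^{-N}$, which is negligible in all our estimates. We therefore regard the sample as an $n\times N$ matrix of independent fair bits, with one column for each variable.

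DEFINITION 2. If a model depends on exactly the variables with indices $i_1<\dots<i_j$, write it as $T(x_{i_1},\dots,x_{i_j})$. The function $T$ on $\{0,1\}^j$ is its *form*. The form is *full* if $j=k$, where $k=c+1$ throughout.

A connected network with $c$ binary gates has at most $c+1$ inputs, with equality only when it is a tree. Hence $j\le k$, and the full forms are the *read-once* formulae on $k$ variables, in which each variable occurs exactly once. There are finitely many forms. Each full form has $\binom Nk$ models, and the remaining forms together have $O(N^{k-1})$.

Let $X$ have a distribution $\nu$ on $\{0,1\}^j$, and let $Y=T(X)$. For $\beta>0$ and a set $R$ of arguments, put

$$G_R=|R|+\beta\bigl(H(X_R,Y)-|R|\bigr).\tag{2}$$

By the submodularity of entropy,

$$G_{R\cup R'}+G_{R\cap R'}\le G_R+G_{R'}.\tag{3}$$

LEMMA 1. *If a group of permutations of the arguments preserves $T$ and $\nu$, then $\min_R G_R$ is attained at a union of orbits, possibly empty.*

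*Proof.* By (3), the union of two minimizers is a minimizer. The union of all minimizers is invariant under the group. ∎

DEFINITION 3. For a full form $T$ and uniform $X$, let $h_T(S)=H(Y\mid X_{\bar S})$, where $\bar S$ is the complement of $S$. The *threshold* of $T$ is

$$\beta(T)=\max_{S\ne\emptyset}\frac{|S|}{h_T(S)}.\tag{4}$$

The function $h_T$ is nondecreasing in $S$. At a single variable it equals the *influence* of that variable, the probability that flipping it changes $T$. Hence $h_T(S)\ge2^{1-k}$ for nonempty $S$. The threshold is unchanged by permuting or negating arguments, or by negating $T$.

For uniform $X$ we have $G_{\bar S}=k-|S|+\beta h_T(S)$. Thus $\beta(T)$ is the least $\beta$ for which every $G_R$ is at least $k$. By Lemma 1,

$$\beta(T)=k/H(Y)\quad\text{if the symmetries of $T$ are transitive on its arguments.}\tag{5}$$

## 3 THRESHOLDS AND RECURRENT AMBIGUITY

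Expression (4) comes from the theory of screening experiments, where $\beta(T)\log N$ is the number of random tests needed to locate the arguments of a known function. See Malyutov [7], Atia and Saligrama [8], and Scarlett and Cevher [9]. The next proof follows the likelihood argument of that literature, with rivals of every form admitted.

Let $w(\beta)$ be the number of full forms whose threshold is less than $\beta$.

LEMMA 2. *For every $K$ there is a $\gamma>0$ with the following property. If $0<n,d\le K\log N$, and $|n-\beta(T)\log N|\ge d$ for every full form $T$, then*

$$A(n,c)\Big/\binom Nk=w(n/\log N)+O\bigl(e^{-\gamma d^2/\log N}\bigr).\tag{6}$$

*Proof.* Put $\tau=2^{-k}d$, and let $f$ be a model of full form $T$. For nonempty $S$, condition on the columns that $f$ uses in the positions $\bar S$. Let $P_S$ be the resulting law of the labeling $y$ produced by $f$, and put $J_S=-\log P_S(y)$.

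Unconditionally, $J_S$ is a sum of $n$ independent terms in $[0,k]$, each with mean $h_T(S)$. By Hoeffding's inequality it deviates from its mean by more than $\tau$ with probability at most

$$\eta=2\exp\bigl(-2\tau^2/(k^2n)\bigr).$$

*Above the threshold.* Suppose $n\ge\beta(T)\log N+d$. Then $nh_T(S)\ge|S|\log N+2\tau$ for every nonempty $S$. Except with probability $O(\eta)$, therefore,

$$P_S(y)\le N^{-|S|}2^{-\tau}\quad\text{for all nonempty }S.\tag{7}$$

Let $f'$ be another model, and let $S$ be the set of positions of the variables of $f$ that $f'$ does not use.

If $S\ne\emptyset$, the two labelings are independent given the shared columns. The probability that they coincide and (7) holds is then at most $N^{-|S|}2^{-\tau}$. There are $O(N^{|S|})$ such models $f'$.

If $S=\emptyset$, there are $O(1)$ choices of $f'$. Each agrees with $f$ on the sample with probability at most $(1-2^{-k})^n\le2^{-\tau}$.

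So, with probability $1-O(\eta+2^{-\tau})$, no other model produces the labeling of $f$.

*Below the threshold.* Suppose $n\le\beta(T)\log N-d$, and let $S$ attain the maximum in (4). Then $nh_T(S)\le|S|\log N-2\tau$. Except with probability $\eta$,

$$P_S(y)\ge N^{-|S|}2^{\tau}.$$

For each choice of variables in the positions $\bar S$, at most $N^{|S|}2^{-\tau}$ labelings satisfy this inequality. There are at most $N^{k-|S|}$ such choices. The expected number of labelings produced by form $T$ is thus $O(N^k(\eta+2^{-\tau}))$.

Summing over forms gives (6) with error $O(\eta+2^{-\tau}+1/N)$. This has the stated order when $\gamma$ is small enough. ∎

The number of explicable labelings thus climbs a staircase. By (1), the ambiguity is its relative rate of ascent.

THEOREM 1. *Fix $c$, and let $\beta_1<\dots<\beta_r$ be the distinct thresholds of the full forms.*

*(a) For each compact interval in $(\beta_1,\infty)$ containing no threshold, there is an $\varepsilon>0$ such that $P_a(n,c)\le N^{-\varepsilon}$ whenever $n/\log N$ lies in the interval.*

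*(b) For each $i\ge2$, there is an $n=\beta_i\log N+O(\sqrt{\log N})$ with $P_a(n,c)=\Omega(1/\sqrt{\log N})$.*

*Proof.* For (a), apply (6) at $n$ and $n+1$, with $d$ a small multiple of $\log N$. The two values of $w$ are equal and positive, so (1) gives the bound.

For (b), take $d=C\sqrt{\log N}$. Apply (6) at $\lfloor\beta_i\log N-d\rfloor$ and $\lceil\beta_i\log N+d\rceil$. The two values of $w$ are positive, bounded and different. If the constant $C$ is large, $A$ grows between these points by at least a fixed factor exceeding 1. By (1), one of the $O(\sqrt{\log N})$ intervening steps has the required ambiguity. ∎

It remains to count the thresholds and to compare those of neighboring complexities.

THEOREM 2. *Fix $c\ge2$.*

*(a) The number of distinct thresholds satisfies*

$$r\ge\max\Bigl\{2,\ \frac{2^{c/2}}{4\sqrt{c+1}}\Bigr\}.$$

*For some $\varepsilon>0$, as $n$ increases, $P_a(n,c)$ rises from at most $N^{-\varepsilon}$ to $\Omega(1/\sqrt{\log N})$ at least $r-1$ separate times.*

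*(b) For some $\varepsilon>0$ and some $n=\Theta(\log N)$,*

$$P_a(n,c)=\Omega(1/\sqrt{\log N})\qquad\text{and}\qquad P_a(n,c+1)\le N^{-\varepsilon}.$$

*Proof.* We proceed in four steps.

*Low thresholds.* Let $T$ be read-once on at least two variables, so that $\beta(T)\ge2$. Negate it if necessary so that $\Pr(T=1)\ge\frac12$. Let $T'=x\wedge T$, with $x$ a new variable. We claim that $\beta(T')\le2\beta(T)$.

For a set $S$ of old variables, $h_{T'}(S)=\frac12h_T(S)$. The concavity of $-z\log z$, applied at $1-q$ and $1$, gives $H(q/2)\ge\frac12H(q)+\frac q2$. Taking $q=\Pr(T=1\mid X_{\bar S})$ and averaging, we find

$$h_{T'}(S\cup\{x\})\ge\tfrac12h_T(S)+\tfrac14\ge\frac{|S|+1}{2\beta(T)}.$$

This proves the claim.

By (5), $\beta(x_1x_2)=2/H(1/4)<2.47$ and $\beta(x_1x_2\vee x_3x_4)=4/H(7/16)<4.05$. Writing $\beta_{\min}(k)$ for the least threshold on $k$ variables, we obtain

$$\beta_{\min}(3)<4.94,\qquad \beta_{\min}(k)<4.05\cdot2^{k-4}\quad(k\ge4).\tag{8}$$

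*A high threshold.* By (5), the conjunction of $k$ variables has threshold $\beta^*=k/H(2^{-k})$. We use the elementary bounds

$$p\log\frac1p+p(1-p)\log e\ \le\ H(p)\ \le\ p\log\frac ep.\tag{9}$$

They give $\beta^*>\frac23\,2^k$ for $k\ge3$. By (8), $\beta^*$ exceeds both $\beta_{\min}(k)$ and $\beta_{\min}(k+1)$. In particular $r\ge2$.

*Many thresholds.* Let $b=\lfloor(k-1-\log k)/2\rfloor$. Since $2^{b-1}\ge2^{c/2}/(4\sqrt{c+1})$, it suffices to find $2^{b-1}$ thresholds when $b\ge1$.

For each odd $i<2^b$ there is a read-once formula $V$ on $b$ variables with exactly $i$ true points. This follows by induction, joining each new variable by AND or by OR. Let $U$ be the disjunction of $k-b$ other variables, and put $T=U\wedge V$.

If $S$ lies among the variables of $U$, then $h_T(S)=i2^{-b}h_U(S)$. One such variable already makes the ratio in (4) at least $2^{k-b-1}$. If $S$ contains a variable of $V$, then $h_T(S)\ge2^{-b}$, and the ratio is at most $k2^b\le2^{k-b-1}$. Hence $\beta(T)=2^b\beta(U)/i$. These values are distinct, and (a) follows from Theorem 1.

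*An unshared threshold.* We show that $\beta^*$ is not the threshold of any read-once $T$ on $k+1$ variables. Since $\beta^*$ exceeds the least threshold at both complexities, Theorem 1 will then give (b).

Suppose $s/h_T(S)=\beta^*$, where $s=|S|\ge1$. Partition $\{0,1\}^{k+1}$ by the value of $(X_{\bar S},Y)$, and let $m$ run over the sizes of the nonempty classes. Then

$$h_T(S)=s-2^{-k-1}\sum m\log m,\qquad H(2^{-k})=k-2^{-k}(2^k-1)\log(2^k-1).$$

Our supposition becomes

$$\prod m^{km}=(2^k-1)^{2s(2^k-1)}.\tag{10}$$

Every $m$ is therefore odd.

If $\bar S\ne\emptyset$, take a maximal subformula, in the binary tree of $T$, that has no variable in $S$. Its sibling has a variable in $S$. Assign $X_{\bar S}$ so that the subformula determines the value of its parent. The restricted function ignores a variable of $S$, which produces a class of even size. Hence $\bar S=\emptyset$.

There are now two classes, of sizes $i<2^k$ and $2^{k+1}-i$, with $i$ odd and

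$$H(i2^{-k-1})=\frac{k+1}{k}H(2^{-k}).$$

This forces $i\ge3$. For $k=3$, (10) would make both $i$ and $16-i$ powers of 7, which is impossible. For $k\ge4$, (9) gives the contradiction

$$2^kH(i2^{-k-1})\ge2^kH(3\cdot2^{-k-1})\ge\tfrac32(k+0.72)>\tfrac54(k+1.45)\ge\frac{k+1}{k}\,2^kH(2^{-k}).\qquad∎$$

A very small ambiguity at one sample size thus gives no assurance that it will stay as small. Removing one connective from the allowance can also multiply it by a power of $N$.

## 4 GROWTH RATES AND REVERSALS OF CONSTANT SIZE

The lower bounds just obtained tend slowly to zero. To find reversals that survive the limit, we examine the range before the first threshold, where $A(n,c)$ is still growing exponentially in $n$. Define

$$g_T(\beta)=\max_\nu\min_R G_R,\qquad g_c(\beta)=\max_T g_T(\beta),\tag{11}$$

where $T$ ranges over all forms occurring in $I_c$. Taking $R$ to be the set of all $j$ arguments shows that $g_T\le j$. Like the threshold, $g_T$ is unchanged by permutations and negations.

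THEOREM 3. *If $c$ is fixed and $n/\log N\to\beta>0$, then $A(n,c)=N^{g_c(\beta)+o(1)}$.*

*Proof.* We combine the method of types [10] with the second-moment argument used for small subgraphs of random graphs [11].

Fix a form $T$ with $j\ge1$ arguments, and a distribution $\nu$ whose masses are multiples of $1/n$. There are $2^{nH(Y)+O(\log n)}$ labelings with the empirical distribution of $Y$. Fix one of them, $y$. Let $p_R$ be the probability that $|R|$ independent columns, together with $y$, have the empirical distribution of $(X_R,Y)$. By Stirling's formula,

$$p_R=2^{n(H(X_R\mid Y)-|R|)+O(\log n)},\qquad p_\emptyset=1.$$

Call an increasing $j$-tuple of columns *successful* if it has empirical distribution $\nu$ and $T$ maps it to $y$. A given tuple succeeds with probability $p=p_{\{1,\dots,j\}}$. A union bound over the columns in the positions $R$ shows that some tuple succeeds with probability at most $\min_R N^{|R|}p_R$.

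For the reverse bound, take $j$ consecutive blocks of $M=\lfloor N/j\rfloor$ columns. Let $Z$ count the successful tuples with one column from each block, so that $EZ=M^jp$. Two tuples that coincide in exactly the positions $R$ both succeed with probability $p^2/p_R$. Indeed, by permutation of the rows, every admissible value of the shared columns has the same chance $p/p_R$ of being completed. Therefore

$$\Pr(Z>0)\ge\frac{(EZ)^2}{EZ^2}\ge\Bigl(\sum_R\frac1{M^{|R|}p_R}\Bigr)^{-1}\ge2^{-j}\min_R M^{|R|}p_R.$$

Summing over $y$, the expected number of labelings obtained from $(T,\nu)$ is $N^{\min_R G_R+o(1)}$, uniformly in $\nu$. There are only $n^{O(1)}$ pairs $(T,\nu)$, so the largest exponent prevails. Continuity of entropy removes the restriction on the masses of $\nu$. ∎

DEFINITION 4. The *mean ambiguity* $\bar P_c(\beta,\beta')$ is the limit, as $N\to\infty$, of the geometric mean of $1+P_a(n,c)$ over $\beta\log N\le n<\beta'\log N$, minus 1.

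The product of the ratios (1) telescopes. By Theorem 3 the limit exists, and

$$\log\bigl(1+\bar P_c(\beta,\beta')\bigr)=\frac{g_c(\beta')-g_c(\beta)}{\beta'-\beta}.\tag{12}$$

Any choice of $\nu$ bounds $g_T$ from below. The following lemma bounds it from above.

LEMMA 3. *Let $T$ have $j$ arguments, fix $R$, and let $m(z,y)$ count the points with $X_R=z$ and $T=y$. For $0<t,\mu\le1$,*

$$g_T(\beta)\le\mu\bigl(tj+(1-t)|R|\bigr)(1-\beta)+\beta\log\sum_y\Bigl(\sum_z m(z,y)^t\Bigr)^{\mu}.\tag{13}$$

*Proof.* Bound the minimum in (11) by the average of $G_{\{1,\dots,j\}}$, $G_R$ and $G_\emptyset$ with weights $\mu t$, $\mu(1-t)$ and $1-\mu$. The entropies in this average combine to

$$H(Y)+\mu\bigl(H(X_R\mid Y)+tH(X\mid X_R,Y)\bigr).$$

The last entropy is at most $E\log m(X_R,Y)$. Now use the inequality $H(W)+E\log a(W)\le\log\sum_v a(v)$, first for $X_R$ given $Y$ and then for $Y$. ∎

Suppose a read-once $T$ has, after rebracketing, a subformula on $s$ variables whose rarer value has probability $p$. Let $\pi$ be the probability that changing the value of this subformula changes $T$. Both probabilities refer to uniform inputs. With $\mu=1$ and $R$ the remaining variables, (13) becomes

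$$g_T(\beta)\le j-(1-t)s+\beta\log\Bigl(1+\pi\bigl(p^t+(1-p)^t-1\bigr)\Bigr).\tag{14}$$

From now on we push negations to the leaves and drop them. We also merge adjacent equal connectives, so that AND and OR alternate. A *twin* is a pair of leaves with the same parent, and is a subformula with $s=2$ and $p=\frac14$. Its $\pi$ is a product with one factor for each branch it passes on the way to the root, including the other children of its parent. A branch that is a single leaf contributes $\frac12$.

THEOREM 4. *For some $\varepsilon>0$, $P_a(n,3)\le N^{-\varepsilon}$ throughout $4.05\log N\le n\le4.94\log N$, whereas*

$$\bar P_2(4.05,\,4.94)>0.04.$$

*Proof.* Up to permutations and negations there are five read-once formulae on four variables. One is $x_1x_2\vee x_3x_4$, with threshold below 4.05. The others are

$$x_1x_2x_3x_4,\quad x_1x_2(x_3\vee x_4),\quad x_1(x_2\vee x_3\vee x_4),\quad x_1(x_2\vee x_3x_4).$$

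Each has a variable of influence $\frac18$, and so has threshold at least 8. Theorem 1(a) gives the first assertion.

Every read-once formula on three variables has a twin with $\pi=\frac12$. Taking $t=\frac34$ in (14) gives $g_T(4.05)<2.9483$. Forms that are not full have $g_T\le2$, so $g_2(4.05)<2.9483$. By (8), the uniform $\nu$ gives $g_2(4.94)=3$. The slope in (12) therefore exceeds 0.058, and $2^{0.058}>1.04$. ∎

THEOREM 5. *With six connectives,*

$$\bar P_6(6.885,\,6.925)<0.1\qquad\text{and}\qquad\bar P_6(6.925,\,6.965)>0.35.$$

*In particular, for all large $N$ there are $n<n'$ with $P_a(n,6)<0.1$ and $P_a(n',6)>0.35$.*

*Proof.* We establish

$$g_6(6.885)\ge6.8709,\qquad g_6(6.925)\le6.8759,\qquad g_6(6.965)\ge6.8936.\tag{15}$$

The two slopes in (12) are then at most 0.125 and at least 0.4425, which proves the theorem. The relevant forms are

$$T_1=x_1x_2\vee x_3x_4\vee x_5x_6x_7,\qquad T_2=x_1x_2\vee(x_3\vee x_4)(x_5\vee x_6x_7).$$

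*Upper bound at 6.925.* Forms that are not full have $g_T\le6$. For full forms we use four instances of (14), with the bounds rounded upward.

| Case | $s$ | $p$ | $\pi$ | $t$ | Bound on $g_T(6.925)$ |
|---|---|---|---|---|---|
| (i) | 2 | 1/4 | at most 1/4 | 1/2 | 6.8748 |
| (ii) | 7 | at most 45/128 | 1 | 1/2 | 6.8487 |
| (iii) | 4 | any | 3/8 | 1/2 | 6.4426 |
| (iv) | 3 | 1/8 | 9/16 | 3/4 | 6.8759 |

By duality assume that the root is OR. By (i), assume that every twin has $\pi>\frac14$, so that no twin passes two leaves.

Suppose first that a child of the root is a leaf. In the formula on the other six variables, no twin passes any leaf. Every subtree that is not a leaf contains a twin, so each of these six leaves has exactly one sibling, itself a leaf. That formula is therefore

$$x_1x_2\vee x_3x_4\vee x_5x_6,\qquad x_1x_2\vee(x_3\vee x_4)(x_5\vee x_6),$$

or the dual of one of these. Accordingly $T$ has 27, 21, 37 or 43 false points, and (ii) applies.

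Otherwise the children of the root have sizes $3+4$, $2+2+3$ or $2+5$.

- **Sizes $3+4$.** The larger child must be a conjunction of two twins, which is false with probability $\frac7{16}$. A twin of the smaller child then has $\pi=\frac7{32}$, contrary to assumption.
- **Sizes $2+2+3$.** Either $T=T_1$ and (iv) applies, or the last child is $x_5(x_6\vee x_7)$. In the latter case $T$ has 45 false points and (ii) applies.
- **Sizes $2+5$.** If the larger child has a leaf as a child, its other four variables form a subformula with $\pi=\frac38$, and (iii) applies. If not, it is $(x_3\vee x_4)(x_5\vee x_6\vee x_7)$ or $(x_3\vee x_4)(x_5\vee x_6x_7)$. The first gives $T$ exactly 33 false points, so (ii) applies. The second gives $T_2$.

For $T_2$ take $R=\{1,\dots,5\}$. The true points fall into 17 classes of size 4 and 9 of size 1. The false points fall into 6 classes of size 4 and 9 of size 3. With $t=0.7$ and $\mu=\frac12$, (13) gives

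$$g_{T_2}(\beta)\le3.2(1-\beta)+\beta\log\Bigl(\sqrt{17\cdot4^{0.7}+9}+\sqrt{6\cdot4^{0.7}+9\cdot3^{0.7}}\Bigr)<3.2+0.530814\,\beta.$$

At $\beta=6.925$ this is below 6.8759.

*Lower bound at 6.885.* Use $T_1$. Let $\nu$ spread mass uniformly within each of three sets:

- 0.4080 on the 56 points where $x_1x_2\vee x_3x_4$ is true;
- 0.1147 on the other 9 true points;
- 0.4773 on the 63 false points.

The orbits are $\{1,2,3,4\}$ and $\{5,6,7\}$. By Lemma 1, only four sets need be examined. Their rounded values follow.

| $R$ | $H(X_R,Y)$ | $G_R$ |
|---|---|---|
| empty | 0.998513 | 6.87476 |
| 1234 | 4.417311 | 6.87319 |
| 567 | 3.812 | 8.59 |
| all | 6.981262 | 6.87099 |

This proves the first inequality in (15).

*Lower bound at 6.965.* Use $T_2$. Call a point *open* if $x_1x_2=0$, $x_3\vee x_4=1$ and $x_5=0$. Let $\nu$ spread mass uniformly within each of four sets:

- 0.093 on the 9 open true points;
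- 0.244 on the 27 open false points;
- 0.464 on the other 68 true points;
- 0.199 on the other 24 false points.

The orbits are $\{1,2\}$, $\{3,4\}$, $\{5\}$ and $\{6,7\}$.

| $R$ | $H(X_R,Y)$ | $G_R$ |
|---|---|---|
| empty | 0.990605 | 6.8996 |
| 5 | 1.857 | 6.97 |
| 12 | 2.768 | 7.35 |
| 34 | 2.871 | 8.07 |
| 125 | 3.614 | 7.27 |
| 345 | 3.593 | 7.13 |
| 1234 | 4.567 | 7.95 |
| 12345 | 5.272006 | 6.8945 |
| all | 6.984737 | 6.8937 |

Put $F=\{1,\dots,5\}$. The table shows that $G_F$ is least among the unions of orbits inside $F$. Any other union of orbits $R$ contains $\{6,7\}$, so (3) gives

$$G_R\ge G_{\{1,\dots,7\}}+G_{R\cap F}-G_F\ge G_{\{1,\dots,7\}}>6.8936.$$

By Lemma 1 this completes (15). ∎

The reversal has a simple reading. The form $T_1$ is almost perfectly balanced, and so explains arbitrary data well. But its three-variable term is seldom true, and new observations soon do little to distinguish one choice of that term from another. The number of labelings it produces then grows slowly. It is overtaken by $T_2$, whose labelings are still multiplying quickly, and a typical explicable evidence becomes more ambiguous again.

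## 5 DISCUSSION

The reversal in Theorem 5 requires competition between forms. The quantity $G_R/\beta$ is jointly concave in $\nu$ and $1/\beta$. Hence $g_T(\beta)/\beta$ is concave in $1/\beta$, and so $g_T$ is concave in $\beta$. For a scientist committed to a single form, the limiting mean ambiguity never rises. A complexity bound admits many forms, and a maximum of concave functions need not be concave.

Some languages are exactly monotone in $n$. If the models form a vector space over the two-element field, a set of points of rank $\rho$ receives $2^\rho$ labelings. Brändén and Huh [12] proved that, for any matroid and $0<q\le1$, the average of $q^{-\mathrm{rank}}$ over $n$-element sets is log-concave in $n$. Taking $q=\frac12$ and using (1) shows that the ambiguity of such a language never increases with $n$.

Our results should be distinguished from the experience of one scientist observing one fixed law in $I_c$. That scientist's set of consistent models can only shrink as data arrive or as the complexity bound is lowered. Definition 1 instead weights all explicable evidences equally, which amounts to drawing random labels and conditioning on the existence of a simple explanation. Changing $n$ or $c$ changes which evidences meet that condition. The theorems show that this selection can outweigh the elimination of rivals.

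All our results concern fixed $c$ and large $N$. We have not estimated how large $N$ must be, and the narrow intervals of Theorem 5 suggest that it is very large there. Reversals of constant size are proved only for the complexities named in Theorems 4 and 5. It remains open whether they occur for infinitely many $c$, and whether monotonicity also fails in the range $c>N$ treated by Pearl's asymptotic estimates.
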